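\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Does small space planted clique recovery need clique completion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mardia showed that, for a large enough constant $C$, a clique of size $k\ge C\sqrt n$ planted in $G(n,\frac12)$ can be recovered deterministically in $O(T\log n)$ bits of space, where $T=2(\log^*n-\log^*(k/\sqrt n))+3$. That algorithm filters vertices by degree until only clique vertices survive, and then completes the survivors to the whole clique.

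We give a shorter proof of this theorem, which needs neither a pure set of survivors nor a completion algorithm. To classify a vertex, we leave it out of the filter and make it the only candidate in the last round. One tail estimate then shows both that the filter makes progress and that the answer is correct. The proof uses only the Hoeffding and Chernoff bounds. It works with $C=256$, and it lowers the failure probability from $O(n^{-\log k})$ to $\exp(-k^{1-o(1)})$.
\end{abstract}

\section{Introduction}

In the planted clique recovery problem, $k$ random vertices of an Erd\H{o}s-R\'enyi graph $G(n,\frac12)$ are joined into a clique, and we must find them. Polynomial time suffices when $k=\Omega(\sqrt n)$ \cite{AKS98}. When $k$ exceeds a large multiple of $\sqrt{n\log n}$, the degree of a vertex reveals whether it is in the clique \cite{Kuc95}, so even logarithmic space suffices. Mardia \cite{Mar21} asked how much space is needed between these two sizes, and proved the following.

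\begin{quote}
If $k\ge C\sqrt n$ for a large enough constant $C$, a deterministic algorithm recovers the clique with probability $1-O(n^{-\log k})$ in $O(T\log n)$ bits of space, where $T=2(\log^*n-\log^*(k/\sqrt n))+3$.
\end{quote}

The space bound is always $O(\log^*n\cdot\log n)$. It is $O(\log n)$ once $k/\sqrt n$ exceeds some fixed iterate of the logarithm.

The proof in \cite{Mar21} has two parts. A sequence of degree filters first produces a set containing only clique vertices. A second algorithm, with a separate analysis, then extends this set to the entire clique. This raises a question.

\begin{quote}
\textit{Can the filter recover the clique by itself?}
\end{quote}

We show that it can, and that this also makes the filter easier to analyse. Our algorithm is the single recursion \eqref{eq:filter}, and its correctness is a single induction (Lemma~\ref{lem:filter}). The result is Theorem~\ref{thm:main}, which gives the statement above with an explicit constant and a smaller failure probability. We do not improve the space bound. In particular, we leave open Mardia's question of whether $O(\log n)$ bits suffice at $k=\Theta(\sqrt n)$.

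\subsection{Related Work}

\textbf{Degree Filtering:} Dekel, Gurel-Gurevich and Peres \cite{DGGP14} find the clique by repeatedly thresholding degrees on edges not yet examined, and then completing. They use a logarithmic number of rounds. Mardia \cite{Mar21}, building on a filter of Mardia, Asi and Chandrasekher \cite{MAC20}, reduced this to $O(\log^*n)$ rounds with thresholds that depend on $k$. That paper is the closest to ours, and contains the only earlier proof of the theorem that we know. We take three ideas from it: filtering along dyadic blocks of vertices, aiming for tower-like growth, and recomputing sets recursively to avoid storing them. We use none of its lemmas. A $\log^*n$ round count also appears in earlier work of Hajek, Wu and Xu \cite{HWX18} on belief propagation in sparse graphs.

\textbf{Withholding Vertices:} It is a standard device in community recovery to set some vertices aside, estimate the community without them, and classify them by their unused edges. See Mossel, Neeman and Sly \cite{MNS15} and Hajek, Wu and Xu \cite{HWX17,HWX18}. Kunisky and Mao \cite{KM26} use a holdout set for clean-up in the planted clique problem. Our contribution is to make a withheld vertex the last block of the small space filter, and to give the short analysis that this permits.

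\subsection{Notation and Problem Definition}

We write $[n]=\{1,\dots,n\}$. Logarithms have base $2$, and $\log^{(\ell)}$ is the $\ell$-fold iterate of $\log$. We set $\log^*y=0$ for $y\le1$ and $\log^*y=1+\log^*(\log y)$ for $y>1$. For distinct vertices $u,v$, let $A_{uv}=+1$ if they are adjacent and $A_{uv}=-1$ otherwise. A \emph{fair sign} is a uniformly random element of $\{-1,+1\}$.

\begin{definition}[Planted clique recovery]
To sample a graph $G\sim\G(n,\frac12,k)$ on $[n]$, pick a uniformly random $k$-element set $K\subseteq[n]$. Set $A_{uv}=1$ for pairs inside $K$, and give all other unordered pairs independent fair signs. The task is to output $K$, given $G$ and $k$.
\end{definition}

\subsection{Our Techniques}

\textbf{Filtering:} Suppose a set $V$ contains a sizeable fraction of the clique, and the edges from a vertex $v$ to $V$ have not been examined. The signed degree $\sum_{u\in V}A_{uv}$ has mean $|V\cap K|$ if $v\in K$ and mean $0$ otherwise, with fluctuations of order $\sqrt{|V|}$. So a threshold between the means errs with probability $e^{-\Omega(\lambda^2)}$, where $\lambda=k/\sqrt{|V|}$. If we apply this test to a new block of vertices, the accepted set is so small that its own ratio is at least $2^\lambda$. This continues until the set has size $O(k)$.

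\textbf{Avoiding completion:} A set of size $O(k)$ may still consist mostly of non-clique vertices. Nevertheless, the test against it already errs with probability only $\exp(-k^{1-o(1)})$, which survives a union bound over all vertices. The one obstacle is that some vertices took part in building the set, so their edges to it need not be fresh. We therefore build a separate set for each vertex $x$, without using $x$. This is free in terms of space, since the sets are recomputed on demand anyway.

\textbf{What this saves:} We compare with the arXiv version of \cite{Mar21}.
\begin{enumerate}
\item The completion algorithm and its analysis (Algorithm~1 and Lemmas~2.1, 3.2 and~3.3 there) disappear. With them goes the union bound over subsets of the clique.
\item The filtering lemma there (Lemma~2.2) runs separate inductions for clique and non-clique vertices. The second splits into regimes in order to drive the non-clique count to zero. We need only an upper bound on the size of the set, and one estimate handles both kinds of error in every round.
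\item Our thresholds are fixed numbers, and our ratio follows a plain tower of twos up to a cap. This replaces the three-stage growth argument in Step~4 of that lemma.
\end{enumerate}

\section{Algorithms}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:one} defines and analyses the test for one vertex, and Section~\ref{sec:all} implements it and proves the theorem.

\subsection{Model of Computation}\label{sec:model}

The model is that of \cite{Mar21}. An algorithm has read-only random access to $n$, $k$ and the adjacency matrix, and its output is write-only. Only working memory is counted. Arithmetic on $O(\log n)$-bit integers takes $O(\log n)$ bits of space.

\subsection{Classifying one vertex}\label{sec:one}

Throughout, $256\sqrt n\le k\le n$ and $T:=2(\log^*n-\log^*(k/\sqrt n))+3$. Since $3\le T\le2\log^*n+3$ and $\sqrt k\ge n^{1/4}$, we may assume that $n$ is large enough that
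\begin{equation}\label{eq:large}
2^{2T+7}\le\sqrt k .
\end{equation}

Fix a vertex $x\in[n]$. Define the disjoint blocks
\[
N_t:=\{v\in[n]\setminus\{x\}:\ n/2^t<v\le n/2^{t-1}\}\quad(1\le t\le T),
\qquad N_{T+1}:=\{x\}.
\]
With the thresholds $k_t:=k/2^{t+2}$, define
\begin{equation}\label{eq:filter}
V_1:=N_1,\qquad
V_{t+1}:=\Big\{v\in N_{t+1}:\ \sum_{u\in V_t}A_{uv}\ge k_t\Big\}\quad(1\le t\le T).
\end{equation}
We declare $x$ to be a clique vertex exactly when $x\in V_{T+1}$. In general, call $v\in N_{t+1}$ \emph{misclassified} if it belongs to exactly one of $V_{t+1}$ and $K$.

\begin{lemma}[The filter classifies $x$]\label{lem:filter}
The vertex $x$ is misclassified with probability at most $3T\delta$, where $\delta:=\exp(-k/2^{2T+7})$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The invariant.}
Let $\lambda_1:=k/\sqrt n$ and $\lambda_{t+1}:=\min\{2^{\lambda_t},\sqrt k/2\}$. For $t\le T$, call $V_t$ \emph{good} if
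\[
|V_t\cap K|\ge2k_t\qquad\text{and}\qquad|V_t|\le k^2/\lambda_t^2 .
\]
We need two facts about this sequence:
\begin{equation}\label{eq:tower}
\lambda_t\ge2^{2t+6}\quad(1\le t\le T),\qquad\qquad\lambda_T=\sqrt k/2 .
\end{equation}
The first follows by induction from $\lambda_1\ge2^8$, the inequality $2^y\ge4y$ for $y\ge4$, and \eqref{eq:large}. For the second, note that the sequence stays at $\sqrt k/2$ once it takes that value. If it had not done so by time $T$, every step would have been an exponentiation. Then $\log^*\lambda_T=\log^*\lambda_1+T-1>\log^*n$, contradicting $\lambda_T\le n$.

\textbf{Step 2: Placing the clique.}
For $t\le T$ we have $|N_t|\ge n/2^t-2$, and $k_t\ge4$ by \eqref{eq:large}. So $\E|N_t\cap K|\ge4k_t-2\ge3.5k_t$. The set $K$ consists of $k$ draws without replacement, so Hoeffding's bound (Lemma~\ref{lem:hoeffding}) gives
\[
\Prob\big(|N_t\cap K|<3k_t\big)\le\exp\big(-k_t^2/(8k)\big)\le\delta .
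\]
At a cost of $T\delta$ in probability, we now fix a clique $K$ with $|N_t\cap K|\ge3k_t$ for all $t\le T$. Then $V_1$ is good, because $|V_1|\le n=k^2/\lambda_1^2$.

\textbf{Step 3: A good set makes few mistakes.}
Let $t\le T$, and condition on the graph induced on $N_1\cup\dots\cup N_t$. This determines $V_1,\dots,V_t$. Suppose that $V_t$ is good. Different vertices $v\in N_{t+1}$ are tested on disjoint sets of pairs, none of which has been exposed. Hence their tests are independent.

If $v\notin K$, the sum in \eqref{eq:filter} consists of $|V_t|$ independent fair signs. If $v\in K$, it equals $|V_t\cap K|\ge2k_t$ plus $|V_t\setminus K|$ independent fair signs. In each case, a mistake requires a sum of at most $k^2/\lambda_t^2$ fair signs to deviate from $0$ by at least $k_t$ in a specified direction. By Hoeffding's bound, $v$ is misclassified with probability at most
\[
p_t:=\exp\Big(-\frac{k_t^2\lambda_t^2}{2k^2}\Big)=\exp\Big(-\frac{\lambda_t^2}{2^{2t+5}}\Big).
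\]
By \eqref{eq:tower}, we have $p_t\le e^{-2\lambda_t}\le1/\lambda_{t+1}^2$, and $p_T=\delta$.

\textbf{Step 4: The next set is good.}
Keep the conditioning of Step 3, and let $t<T$.

The count $|V_{t+1}\cap K|$ is a sum of at most $k$ independent indicators. Its mean is at least $3k_{t+1}(1-p_t)\ge2.5k_{t+1}$. By Hoeffding's bound, it is below $2k_{t+1}$ with probability at most $\exp(-k_{t+1}^2/(8k))\le\delta$.

Next put $m:=k^2/\lambda_{t+1}^2$, so that $m\ge4k$. The count $|V_{t+1}|$ is also a sum of independent indicators. Since $n\le k^2/4$, its mean is at most
\[
k+np_t\le k+n/\lambda_{t+1}^2\le m/4+m/4=m/2 .
\]
By the Chernoff bound (Lemma~\ref{lem:chernoff}), it exceeds $m$ with probability at most $e^{-m/6}\le\delta$.

Thus each of $V_2,\dots,V_T$ is the first set that is not good with probability at most $2\delta$. If $V_T$ is good, Step 3 with $t=T$ shows that $x$ is misclassified with probability at most $\delta$. The total is at most $T\delta+2(T-1)\delta+\delta\le3T\delta$.
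\end{proof}

\subsection{Recovering the clique in small space}\label{sec:all}

Algorithm~\ref{alg:member} evaluates \eqref{eq:filter} recursively, in the manner of \cite{Mar21}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Graph $G$, clique size $k$, withheld vertex $x$, level $t\le T+1$, vertex $v\in N_t$}
\KwOut{Whether $v\in V_t$}
\lIf{$t=1$}{\Return true}
$s\gets0$\;
\For{$u\in[n]\setminus\{x\}$ with $n<2^{t-1}u\le2n$}{
  \lIf{\textnormal{\textsc{Member}}$(x,t-1,u)$}{$s\gets s+A_{uv}$}
}
\Return whether $2^{t+1}s\ge k$\;
\caption{\textsc{Member}$(x,t,v)$}\label{alg:member}
\end{algorithm}

\begin{lemma}[Space usage]\label{lem:space}
For $1\le t\le T+1$ and $v\in N_t$, \textnormal{\textsc{Member}}$(x,t,v)$ decides whether $v\in V_t$ in $O(t\log n)$ bits of space, on every input graph.
\end{lemma}

\begin{proof}
The loop runs over $N_{t-1}$, and the last line tests whether $s\ge k_{t-1}$. So correctness follows from \eqref{eq:filter} by induction on $t$. At most $t$ calls are active at once. Each holds a constant number of integers, and these have $O(\log n)$ bits because $|s|\le n$ and $2^{T+2}\le n$.
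\end{proof}

\begin{theorem}\label{thm:main}
Let $n$ be large enough, $256\sqrt n\le k\le n$, and $T=2(\log^*n-\log^*(k/\sqrt n))+3$. There is a deterministic algorithm that, given $k$ and the adjacency matrix of $G\sim\G(n,\frac12,k)$, uses $O(T\log n)$ bits of space and outputs exactly the planted clique $K$, except with probability at most
\[
3nT\exp\big(-k/2^{2T+7}\big)=\exp\big(-k^{1-o(1)}\big)\le n^{-\log k}.
\]
\begin{enumerate}
\item The space used is $O(\log^*n\cdot\log n)$ for every such $k$.
\item It is $O(\log n)$ if also $k\ge\sqrt n\,\log^{(\ell)}n$ for a constant integer $\ell>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithm first computes $T$. For $y\le n$, the value $\log^*y$ is the least $j$ with $y^2\le\tau_j^2$, where $\tau_0=1$ and $\tau_{j+1}=\min\{2^{\tau_j},n\}$. For $y=n$ and $y=k/\sqrt n$, finding this $j$ takes only arithmetic on $O(\log n)$-bit integers.

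Then, for each $x\in[n]$ in turn, it outputs $x$ if \textsc{Member}$(x,T+1,x)$ returns true. All these calls share the same memory, so the space is $O(T\log n)$ by Lemma~\ref{lem:space}.

By Lemma~\ref{lem:filter} and a union bound over $x$, the output differs from $K$ with probability at most $3nT\delta$. This is $\exp(-k^{1-o(1)})$ because $T=O(\log^*n)$ and $k\ge\sqrt n$. By \eqref{eq:large}, it is at most $3nTe^{-n^{1/4}}\le2^{-\log^2n}\le n^{-\log k}$ for large $n$.

Item 1 holds since $T\le2\log^*n+3$. In item 2 we have $\log^*(k/\sqrt n)\ge\log^*n-\ell$, so $T\le2\ell+3$.
\end{proof}

\section{Auxiliary Lemmas}

We used two standard tail bounds.

\begin{lemma}[Hoeffding bound {\cite[Theorem 2 and Section 6]{Hoe63}}]\label{lem:hoeffding}
Let $m,a>0$. Let $X$ be a sum of at most $m$ random variables with values in $[-1,1]$, which are either independent or drawn uniformly without replacement from a finite list. Then $\Prob(X\ge\E X+a)$ and $\Prob(X\le\E X-a)$ are each at most $\exp(-a^2/(2m))$.
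\end{lemma}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $X$ is a sum of independent indicators and $\E X\le m/2$, then $\Prob(X\ge m)\le e^{-m/6}$.
\end{lemma}

\begin{proof}
If the indicators have means $q_i$, then $\E\,2^X=\prod_i(1+q_i)\le e^{m/2}$. Markov's inequality gives $\Prob(X\ge m)\le e^{m/2}2^{-m}\le e^{-m/6}$.
\end{proof}

\end{document}
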